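# Multiple reciprocity boundary integral equations without spurious eigenvalues: existence and optimal rate of convergence

Claude

*Autonomous unpublished manuscript*

**Abstract**

The multiple reciprocity method expands a real fundamental solution of the Helmholtz equation in powers of $k^2$, with higher-order fundamental solutions of the Laplacian as coefficients. The resulting single-layer equation breaks down at spurious eigenvalues. We consider a bounded Lipschitz domain in $\mathbb R^d$, $d\ge2$, and kernels defined on a ball containing its closure. We prove that real coefficients with no spurious eigenvalue in the whole complex plane exist if and only if the exterior of the domain is connected. These coefficients depend on the domain and satisfy the multiple reciprocity recursion in the field variable. If the exterior is also locally star-shaped, as for polygons, Lipschitz polyhedra and $C^1$ domains, we determine their best possible decay. The $j$th root of the norm of the $j$th coefficient has order $j^{-2}$ in odd dimensions, which is the classical rate, and $j^{-2}(\log j)^{2/d}$ in even dimensions. In particular, in the plane every series converging at the classical rate has infinitely many spurious eigenvalues. The main tool is a polynomial approximation theorem for matrix functions of determinant one, with constants independent of the size of the matrix. An application to distributed optimal control is given.

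*Keywords:* Helmholtz equation; Boundary element method; Multiple reciprocity method; Higher-order fundamental solutions; Spurious eigenvalue; Optimal control

## 1. Introduction

The multiple reciprocity method (MRM) reduces Helmholtz problems to the boundary by means of real kernels that do not depend on the wave number (see [11,19]). Its best known defect is that the boundary equation can be singular when the boundary value problem is not. Previous work on such spurious eigenvalues has taken several directions. Kuo, Chen and Huang (see [13]) computed them for real kernels on the circle, and in [3,13] they are filtered out by adding equations. In [4] it is shown that holes produce spurious eigenvalues even for the Hankel kernel. That kernel also has complex ones, namely the exterior resonances (see [24]). Jones, and Kleinman and Roach (see [10,12]), added multipoles to the fundamental solution in order to remove the real irregular frequencies of exterior problems. The transforms of Vekua and Gilbert (see [6,22]) do give real equations that are entire in $k^2$ and free of spurious eigenvalues, on star-shaped or simply connected plane domains. Their kernels, however, are singular along a cut issuing from the source point, so they are not fundamental solutions near the boundary.

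Our starting point is the article of Li and Liu (see [15]) on the control problem

$$\min\ \tfrac12\|y-y_z\|^2_{L^2(\Omega)}+\tfrac\gamma2\|u\|^2_{L^2(\Omega)},\qquad \Delta y+k^2y=f+u\ \text{ in }\Omega,\qquad y=0\ \text{ on }\Gamma=\partial\Omega. \tag{1.1}$$

They solve the state and costate equations in the plane with the MRM kernel

$$-\frac1{2\pi}\sum_{j\ge0}\frac{(-k^2r^2/4)^j}{(j!)^2}\Big(\log r-\sum_{l=1}^j\frac1l\Big)=-\frac14Y_0(kr)+\frac{\log(k/2)+C_E}{2\pi}J_0(kr), \tag{1.2}$$

where $C_E$ is Euler's constant, and they treat its single-layer operator as an isomorphism. This can fail. In the unit disc the potential of the density $e^{in\theta}$ contains the factor $-\frac\pi2Y_n(k)+(\log(k/2)+C_E)J_n(k)$, which vanishes between any two consecutive positive zeros of $J_n$. But higher-order fundamental solutions are not unique. Can they be chosen so that the boundary equation is equivalent to the Dirichlet problem for every complex $k$, and how fast can the series then converge?

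We answer both questions. Put

$$\omega(r)=\begin{cases}(1+r)^{1/2},& d\text{ odd},\\ (1+r)^{1/2}\,(\log(e+r))^{1/d},& d\text{ even}.\end{cases} \tag{1.3}$$

For a bounded Lipschitz domain in $\mathbb R^d$ and kernels on a surrounding ball, a real choice exists exactly when the exterior is connected. If the exterior is also locally star-shaped, the potential operator and its inverse can both be bounded by $\exp(C\omega(|k|^2))$ (Theorem 4.1). On no Lipschitz domain can the order of this exponent be lowered (Theorem 5.1). Under these hypotheses, therefore, spurious eigenvalues can be removed at the classical rate of convergence in three dimensions, while in the plane the removal costs exactly a logarithm. The new kernels depend on $\Omega$ and are fundamental solutions in the field variable only, which is the property used in Green's formula.

The remaining sections are arranged as follows. Section 2 defines the admissible kernels and a determinant attached to them. Section 3 proves the matrix approximation theorem. The kernels are constructed in Section 4, and the lower estimate is proved in Section 5. Section 6 returns to (1.1).

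## 2. Multiple reciprocity formulations

Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a bounded Lipschitz domain with $0\in\Omega$. Let $U\supset\overline\Omega$ be a bounded Lipschitz open set, and $O=U\setminus\overline\Omega$. We write $\lambda=k^2$, $D_r=\{|\lambda|\le r\}$ and $B_s=\{|x|<s\}$. Unless stated otherwise, $C$ and $c$ are positive constants depending only on $\Omega$ and $U$.

Let $X=H^{-1/2}(\Gamma)$, paired bilinearly with $H^{1/2}(\Gamma)$. The trace operator is $\gamma_0$. Its transpose $\gamma_0'$ identifies $X$ with the elements of $H^{-1}(\mathbb R^d)$ supported in $\Gamma$. For a bounded open set $G$, let $A_G$ be $-\Delta$ with Dirichlet conditions, and let $m_G(\lambda)$ be the multiplicity of $\lambda$ as its eigenvalue. Let $\Sigma$ be the spectrum of $A_\Omega$, and

$$\mathcal N_\lambda=\{w\in H^1(\Omega):\ \Delta w+\lambda w=0\}.$$

A family of operators is *real* if $T(\bar\lambda)\bar x=\overline{T(\lambda)x}$.

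### 2.1. Sequences of higher-order fundamental solutions

The classical sequence is

$$\Phi_j(x)=|x|^{2j+2-d}(a_j+b_j\log|x|),\qquad -\Delta\Phi_0=\delta,\qquad -\Delta\Phi_{j+1}=\Phi_j,$$

with real coefficients. The recursion gives $|a_j|+|b_j|\le C^{j+1}/(2j)!$. The sum $\sum\lambda^j\Phi_j$ is a fundamental solution of $-\Delta-\lambda$, equal to (1.2) for $d=2$. Let $E(\lambda)$ be convolution with it, and $S(\lambda)=E(\lambda)\gamma_0'$. For $j\ge1$ the derivatives of $\Phi_j$ up to order two are locally integrable. Hence, on fixed bounded sets, $E(\lambda)$ maps $H^{-1}$ to $H^1$ with norm at most $e^{C(1+|k|)}$.

**Definition 2.1.** An *admissible sequence* on $U$ is a sequence of kernels $\Phi_j(x-\eta)+\kappa_j(x,\eta)$, $x\in U$, $\eta\in\Gamma$, where $\kappa_j$ is the kernel of a bounded operator $K_j:X\to L^2(U)$, and

$$\Delta K_0=0,\qquad -\Delta K_{j+1}=K_j,\qquad \|K_j\|^{1/j}\to0 .$$

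Its potential operator and boundary operator are

$$P(\lambda)=\sum_j\lambda^jP_j=S(\lambda)+K(\lambda),\qquad K(\lambda)=\sum_j\lambda^jK_j,\qquad V(\lambda)=\gamma_0P(\lambda).$$

A number $\lambda\in\mathbb C$ is a *spurious eigenvalue* if $P(\lambda):X\to\mathcal N_\lambda$ is not bijective. Otherwise $P(\lambda)^{-1}$ denotes the inverse of this map.

An admissible sequence is thus the same as an entire family $K(\lambda)$ whose range consists of solutions of $\Delta w+\lambda w=0$ in $U$. We use the same notation for such families defined only near a disc.

The Laplace single-layer operator is coercive up to a compact operator (see [17]). By elliptic regularity the same holds for $V(\lambda)$, which is therefore Fredholm of index zero.

Let $f\mapsto\tilde f$ be a real bounded extension from $H^{-1}(\Omega)$ to $H^{-1}(\mathbb R^d)$ with supports in a fixed ball. Define

$$\mathcal A(\lambda)w=((-\Delta-\lambda)w,\gamma_0w),\qquad \mathcal B(\lambda)(f,\sigma)=\big(E(\lambda)\tilde f+P(\lambda)\sigma\big)|_\Omega$$

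on $H^1(\Omega)$ and $H^{-1}(\Omega)\times X$, respectively. Then

$$\mathcal A\mathcal B=\begin{pmatrix}I&0\\ *&V\end{pmatrix}. \tag{2.1}$$

Hence $\mathcal B(\lambda)$ and $P(\lambda):X\to\mathcal N_\lambda$ are Fredholm of index zero, and they are invertible for the same $\lambda$. For $\lambda\notin\Sigma$, the operator $V(\lambda)$ is invertible exactly when $\lambda$ is not spurious. If $\lambda\in\Sigma$ is not spurious, $P(\lambda)$ maps $\ker V(\lambda)$ bijectively onto the Dirichlet eigenspace.

The formula $\Pi(\lambda)w=w-E(\lambda)\tilde f$, with $f=(-\Delta-\lambda)w$, defines a real entire projection of $H^1(\Omega)$ onto $\mathcal N_\lambda$, of norm at most $e^{C(1+|k|)}$. A family $T(\lambda)$ defined on $\mathcal N_\lambda$ is called holomorphic if $T\Pi$ is holomorphic. For example, $P^{-1}$ is holomorphic where it exists, because $P^{-1}\Pi$ is the second component of $\mathcal B^{-1}$.

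### 2.2. Regular waves

Let $p_1,p_2,\dots$ be real homogeneous harmonic polynomials, of degrees $n_1\le n_2\le\cdots$, forming an orthonormal basis on the unit sphere. The number $N_n$ of those of degree at most $n$ is comparable to $n^{d-1}$ for $n\ge1$. Put

$$\phi_i(x)=p_i(x)\sum_{m\ge0}\frac{(-\lambda|x|^2/4)^m}{m!\,(n_i+d/2)_m},\qquad \ell_i(w)=\int_{|\theta|=1}w_{(n_i)}(\theta)\,p_i(\theta)\,d\theta,$$where $w_{(n)}$ is the homogeneous Taylor term of degree $n$ of $w$ at $0$. Then $\Delta\phi_i+\lambda\phi_i=0$. Define $W_n\xi=\sum_{i\le N_n}\xi_i\phi_i$ and $L_nw=(\ell_i(w))_{i\le N_n}$. These families are real and holomorphic (for $L_n$ on $\mathcal N_\lambda$, by interior regularity), and $L_nW_n=I$.

**Lemma 2.1.** *There is $c_0=c_0(d)>1$ such that, for every $s>0$ and with $C=C(s,d)$,*

$$\|W_n\xi\|_{H^1(B_s)}\le e^{C(1+n+|k|)}|\xi|,\qquad |L_nw|\le e^{C(1+n+|k|)}\|w\|_{L^2(B_s)}, \tag{2.2}$$

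$$\|w-W_nL_nw\|_{H^1(B_s)}\le e^{C(1+|k|)}2^{-n}\|w\|_{L^2(B_{c_0s})}, \tag{2.3}$$

*whenever $\Delta w+\lambda w=0$ in the ball appearing on the right.*

**Proof.** The series in $\phi_i$ is bounded by $e^{|k||x|}$. Caccioppoli's inequality gives $\|\phi_i\|_{H^1(B_s)}\le e^{C(1+|k|)}(2s)^{n_i}$. If $w$ is a solution in $B_t$, then $w(x)\cosh(kx_{d+1})$ is harmonic. The derivative estimates for harmonic functions give

$$|\ell_i(w)|\le C_te^{t|k|}(c_1/t)^{n_i}\|w\|_{L^2(B_t)},\qquad c_1=c_1(d)\ge1 .$$

This proves (2.2). By separation of variables, $\sum\ell_i(w)\phi_i$ is the spherical harmonic expansion of $w$. Summing its tail with $t=8c_1s$ gives (2.3). $\square$

### 2.3. The determinant

We use the following facts from [8]. Suppose that $T(\lambda)$ is meromorphic at $\lambda_0$, has a principal part of finite rank and a Fredholm constant term, and is invertible in a punctured neighbourhood. Then

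$$\nu(T)=\operatorname{tr}\frac1{2\pi i}\oint T^{-1}T'\,d\lambda$$

is an integer, additive under products. If $T$ is holomorphic, then $\nu(T)\ge0$, with equality exactly when $T(\lambda_0)$ is invertible. If $T-I$ is meromorphic in the trace class, then $\det T$ is meromorphic of order $\nu(T)$ at $\lambda_0$.

Let $S_U(\lambda)=(A_U-\lambda)^{-1}\gamma_0'$. For $\varphi\in H^{1/2}(\Gamma)$, let $z_\varphi\in H_0^1(U)$ have trace $\varphi$ on $\Gamma$ and be harmonic in $\Omega\cup O$. In the decomposition $H_0^1(U)=H_0^1(\Omega\cup O)\oplus\{z_\varphi\}$, the Schur complement of $A_U-\lambda$ is given by

$$\langle\Lambda\varphi,\varphi'\rangle=\int_U\Big(\nabla z_\varphi\cdot\nabla z_{\varphi'}-\lambda z_\varphi z_{\varphi'}-\lambda^2z_{\varphi'}(A_{\Omega\cup O}-\lambda)^{-1}z_\varphi\Big)dx .$$

Hence $\Lambda^{-1}=\gamma_0S_U$, and block triangular factorization gives $\nu(\Lambda)=m_U-m_\Omega-m_O$. We define

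$$\mathcal D_P(\lambda)=\det(\Lambda V)=\det\big(I+\Lambda\gamma_0(P-S_U)\big).$$

It is estimated by the singular value method familiar from resonance counting (see [5]).

**Lemma 2.2.** *Let $r\ge1$ and $g\ge\sqrt r$. Suppose that $K$ is holomorphic near $D_r$, that $\|K\|_{X\to L^2(U)}\le e^g$ on $D_r$, and that some point of $D_r$ is not spurious. Then $\mathcal D_P$ is meromorphic near $D_r$. Its order is $m_U-m_O$ at non-spurious points and is larger at spurious points. Moreover,*

$$\int_0^{2\pi}\log^+|\mathcal D_P(re^{i\theta})|\,d\theta\le Cg^d. \tag{2.4}$$

*If also $\|P(0)^{-1}\|\le e^g$, then $|\mathcal D_P(0)|\ge e^{-Cg^d}$.*

**Proof.** Cover $\Gamma$ by finitely many balls whose $c_0$-fold dilates lie in $U$, and apply (2.3) in each of them. On a subspace of codimension at most $Cn^{d-1}$ of the $L^2(U)$ solutions, $\gamma_0$ then has norm at most $e^{Cg}2^{-n}$. So the $j$th singular value of $\gamma_0$ on these solutions is at most $\exp(Cg-cj^{1/(d-1)})$.

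The range of $P-S_U$ consists of such solutions, so the determinant exists and is meromorphic. Since $\nu(\mathcal A)=m_\Omega$, (2.1) shows that its order is $m_U-m_O+\nu(\mathcal B)$.

At $\lambda=re^{i\theta}$, self-adjointness gives $\|\Lambda\|+\|S_U\|\le Cr/|\sin\theta|$. With $a=Cg+2\log(1/|\sin\theta|)$ we obtain

$$\log|\mathcal D_P|\le\sum_j\log\big(1+e^{a-cj^{1/(d-1)}}\big)\le Ca^d,$$

and (2.4) follows. The last assertion follows from the same estimate applied to $1/\mathcal D_P=\det(I-V^{-1}\gamma_0(P-S_U))$ at $\lambda=0$. $\square$

## 3. Polynomial approximation of matrices of determinant one

Runge's theorem for invertible matrix functions is classical (see [7]). We need exponential accuracy $e^{-g}$ with degree $O(g)$, for matrices whose size grows with $g$. In this section all constants are absolute.

**Lemma 3.1.** *Let $g\ge\log(3N)$. Let $F$ be a real holomorphic $N\times N$ matrix function near $D_1$, with $\|F^{\pm1}\|\le e^g$ on $D_1$. Then there is a real matrix polynomial $A(z)=(2z)^lI+\sum_{j<l}A_jz^j$, with $l\le Cg$ and $\|A_j\|\le2e^g$, that has the following properties.*

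(a) *$\|A-F\|\le e^{-6g}$ on $D_{1/4}$, and $\|A^{-1}\|\le1$ for $|z|\ge1$.*

(b) *The zeros $\zeta$ of $\det A$ are simple and satisfy $1/4<|\zeta|<1$. The residues $R_\zeta$ of $A^{-1}$ satisfy $\|R_\zeta\|\le e^{Cg}$.*

(c) *The zeros can be divided into sets $Z_1,\dots,Z_N$, possibly empty and each invariant under conjugation, such that*

$$\#Z_i\le Cg,\qquad \prod_{\zeta'\in Z_i\setminus\{\zeta\}}|\zeta-\zeta'|\ge e^{-Cg}\quad(\zeta\in Z_i).$$

**Proof.** Take $l=\lceil C_0g\rceil$, with $C_0$ large, and $\delta=2^{-l}/(N^2l)$. Regard the $N^2l$ entries of the $A_j$ as variables. If each is within $2\delta$ of the corresponding Taylor coefficient of $F$, Cauchy's estimates give (a). Consequently all $Nl$ zeros of $\det A$ lie in $1/4<|z|<1$.

The discriminant $\mathfrak d$ of $\det A$ is a polynomial in these variables, of degree at most $D=2N^2l$. Diagonal examples show that it is not identically zero. Choose $A$ to maximize $|\mathfrak d|$ on the real cube of half-side $\delta$ centred at the Taylor coefficients. By Markov's inequality, $|\partial^\alpha\mathfrak d(A)|\le(D^2/\delta)^{|\alpha|}|\mathfrak d(A)|$. Hence, for complex increments $h$,

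$$|\mathfrak d(A+h)-\mathfrak d(A)|\le\big(e^{D^2\|h\|_1/\delta}-1\big)|\mathfrak d(A)|.$$

Thus the zeros remain simple on the ball $\|h\|_1<\eta:=\delta/(2D^2)$, where $\eta\ge e^{-Cg}$. On this ball they are holomorphic functions of $h$, bounded by $1$.

We have $R_\zeta=\operatorname{adj}A(\zeta)/(\det A)'(\zeta)$, so the derivative of $\zeta$ with respect to $(A_0)_{ab}$ is $-(R_\zeta)_{ba}$. Cauchy's estimate gives $\|R_\zeta\|\le N/\eta$, which proves (b). This is a form of Wilkinson's observation that ill-conditioned eigenvalues are close to multiple ones (see [23]).

For two different zeros, $\sqrt{\zeta-\zeta'}$ is also holomorphic and bounded on the ball. Cauchy's estimate now gives $\|R_\zeta-R_{\zeta'}\|\le e^{Cg}|\zeta-\zeta'|^{1/2}$. The identities

$$R_\zeta A(\zeta)=A(\zeta)R_\zeta=0,\qquad R_\zeta A'(\zeta)R_\zeta=R_\zeta \tag{3.1}$$

imply

$$R_\zeta=R_\zeta\Big(A'(\zeta)R_\zeta-\frac{A(\zeta)-A(\zeta')}{\zeta-\zeta'}R_{\zeta'}\Big).$$

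The bracket therefore has norm at least $1$. Its norm is also at most $e^{Cg}|\zeta-\zeta'|^{1/2}$. So the zeros are separated by at least $\vartheta=e^{-Cg}$.

Fix $\zeta$ and take $z$ with $|z-\zeta|=\vartheta/2$. Since $A^{-1}(z)=\sum_{\zeta'}R_{\zeta'}/(z-\zeta')$, we have $\|A^{-1}(z)\|\le e^{Cg}$. It follows that $2^{Nl}\prod_{\zeta'}|z-\zeta'|=|\det A(z)|\ge e^{-CNg}$. As $|z-\zeta'|\le\frac32|\zeta-\zeta'|$ for $\zeta'\ne\zeta$, we get

$$\sum_{\zeta'\ne\zeta}\mu(\zeta,\zeta')\le CNg,\qquad \mu(\zeta,\zeta')=\log\frac6{|\zeta-\zeta'|}\ge1 .$$

We now use the partition argument of Lovász (see [16]). Distribute the classes $\{\zeta,\bar\zeta\}$ among $N$ sets so as to minimize the total weight $\mu$ of pairs lying in the same set. The weight between a class and the rest of its set is at most $1/N$ of its weight to all other classes, since otherwise it could be moved with a gain. Also $\mu(\zeta,\bar\zeta)\le Cg$ for non-real $\zeta$. Hence $\sum_{\zeta'\in Z_i\setminus\{\zeta\}}\mu(\zeta,\zeta')\le Cg$ for $\zeta\in Z_i$, which gives (c). $\square$

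An *elementary factor* is a holomorphic matrix function $I+Y$ for which the nonzero entries of $Y$ have their row indices in one fixed set and their column indices in a disjoint one. Its determinant is $1$ and its inverse is $I-Y$.

**Lemma 3.2.** *Let $g\ge1$. Let $h_1,\dots,h_N$ be real and holomorphic near $D_{1/8}$, with $|h_i|\le g$ and $\sum h_i=0$. Then on $D_{1/16}$ the matrix $\operatorname{diag}(e^{h_i})$ is a product of at most $C$ real elementary factors of norm at most $e^{Cg}$.*

**Proof.** There is a multigraph on $\{1,\dots,N\}$, of degree at most $C$, in which at least $c\min(\#I,N-\#I)$ edges leave each vertex set $I$. To obtain it, take Margulis' expander on $m^2\in[N,4N]$ vertices (see [9, Section 8]), merge the vertices into $N$ groups of at most four, and delete loops.

The $t$th Taylor coefficients $h_{it}$ of the $h_i$ are real, have sum zero, and are bounded by $8^tg$. By the max-flow min-cut theorem there is a real flow on the graph with divergence $h_{it}$ at the vertex $i$ and with size at most $C8^tg$ on each edge. Multiply this flow by $z^t$ and sum over $t$. We obtain functions $\varphi_e(z)$ on the oriented edges, bounded by $Cg$ on $D_{1/16}$, whose divergence is $h_i(z)$.

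Divide the edges into at most $C$ matchings. Then $\operatorname{diag}(e^{h_i})$ is a product, over the matchings, of direct sums of blocks $\operatorname{diag}(e^{\varphi_e},e^{-\varphi_e})$ and an identity. Apply Whitehead's identity

$$\begin{pmatrix}p&0\\0&1/p\end{pmatrix}=\mathsf w(p)\,\mathsf w(-1),\qquad \mathsf w(p)=\begin{pmatrix}1&p\\0&1\end{pmatrix}\begin{pmatrix}1&0\\-1/p&1\end{pmatrix}\begin{pmatrix}1&p\\0&1\end{pmatrix},$$

to all blocks of a matching at once. Each matching contributes six elementary factors. $\square$

**Theorem 3.1.** *Let $F$ and $g$ be as in Lemma 3.1, and suppose that $\det F=1$. Then there is a real $2N\times2N$ matrix polynomial $\widetilde F$ with $\det\widetilde F=1$ such that*

$$\|\widetilde F(z)^{\pm1}\|\le(2+|z|)^{Cg}\quad(z\in\mathbb C),\qquad \|\widetilde F-F\oplus I\|\le e^{-g}\quad\text{on }D_{1/32}.$$

**Proof.** Take $A$ and $Z_i$ from Lemma 3.1. On $D_{1/4}$ we have $|\det A-1|\le(1+e^{-5g})^N-1\le e^{-4g}$. Let $Q$ be the diagonal matrix with entries $\prod_{\zeta\in Z_i}(1-z/\zeta)$, the first of them multiplied by $\det A(0)$. Then $\det Q=\det A$.

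The residues have rank one. Write $R_\zeta=x_\zeta y_\zeta$ with $y_\zeta$ a unit row vector, choosing the factors compatibly with conjugation. Let the $i$th row of $\Psi(z)$ be the Lagrange interpolant of the values $y_\zeta$, $\zeta\in Z_i$. With $e_i$ the coordinate vectors, put

$$a(z)=\sum_i\sum_{\zeta\in Z_i}\frac{A(z)x_\zeta}{z-\zeta}\,e_i^T .$$

By Lemma 3.1 and (3.1), $\Psi$ and $a$ are real polynomials bounded by $(2+|z|)^{Cg}$. For $\zeta\in Z_i$, (3.1) gives $y_\zeta A(\zeta)=0$ and $y_\zeta a(\zeta)=e_i^T$. So the $i$th rows of $\Psi A$ and $I-\Psi a$ vanish on $Z_i$. Therefore

$$B=\begin{pmatrix}A&a\\-Q^{-1}\Psi A&Q^{-1}(I-\Psi a)\end{pmatrix}=\begin{pmatrix}I&0\\-Q^{-1}\Psi&I\end{pmatrix}\begin{pmatrix}A&0\\0&Q^{-1}\end{pmatrix}\begin{pmatrix}I&A^{-1}a\\0&I\end{pmatrix} \tag{3.2}$$

is a real polynomial of determinant $1$. For $|z|\ge2$, the three factors and their inverses are bounded by $|z|^{Cg}$. By the maximum principle, $\|B^{\pm1}\|\le(2+|z|)^{Cg}$ everywhere.

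Let $E_1$ and $E_2$ be the inverses of the first and third factors in (3.2). They are elementary, and bounded by $e^{Cg}$ on $D_{1/8}$. Let $\widehat Q$ be $Q$ with its first entry divided by $\det A(z)$. Then

$$(I\oplus\widehat Q)\,E_1BE_2=A\oplus\operatorname{diag}(1/\det A,1,\dots,1), \tag{3.3}$$

which is within $e^{-3g}$ of $F\oplus I$ on $D_{1/8}$. On this disc $\widehat Q=\operatorname{diag}(e^{h_i})$, with $h_i(0)=0$, $|h_i|\le Cg$ and $\sum h_i=0$. By Lemma 3.2, the left side of (3.3) is a product of $B$ and at most $C$ real elementary factors bounded by $e^{Cg}$ on $D_{1/16}$.

Replace each elementary factor by its Taylor polynomial of degree $\lceil C'g\rceil$. It remains real and elementary, and it changes by at most $e^{Cg}2^{-C'g}$ on $D_{1/32}$. For large $C'$ the resulting product is the required $\widetilde F$. $\square$

## 4. Construction of the higher-order fundamental solutions

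A domain $G$ is *locally star-shaped* if each boundary point lies in an open ball, centred at a point of $G$, whose intersection with $G$ is star-shaped about that centre. The exteriors of polygons, Lipschitz polyhedra and $C^1$ domains have this property.

We use the spectral inequality of Lebeau–Robbiano type proved in [1]. Let $G$ be a bounded, Lipschitz, locally star-shaped domain, and let $G_0$ be a ball of radius at most $1$ whose fourfold dilate lies in $G$. Then there is $C=C(G,G_0)$ such that

$$\|\psi\|_{L^2(G)}\le Ce^{C\sqrt r}\|\psi\|_{L^2(G_0)} \tag{4.1}$$

for every linear combination $\psi$ of eigenfunctions of $A_G$ with eigenvalues at most $r$.

Until Theorem 4.1 we assume that $U=B_s$ and that $\mathbb R^d\setminus\overline\Omega$ is connected.

### 4.1. Solutions on a disc

Let $\mathcal D_*$ be the canonical product of genus $\lfloor d/2\rfloor$ over the eigenvalues of $A_U$, divided by the corresponding product for $A_O$. It is real, equals $1$ at $0$, and has order $m_U-m_O$ at every point. Both counting functions are $O(r^{d/2})$. Borel's estimate for canonical products (see [14, Lecture 4]) bounds each product by $\exp(C\omega(r)^d)$ on $D_r$. By Jensen's formula,

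$$\int_0^{2\pi}\big|\log|\mathcal D_*(re^{i\theta})|\big|\,d\theta\le C\omega(r)^d. \tag{4.2}$$

**Definition 4.1.** Let $R\ge1$ and $g\ge\omega(R)$. A *local solution of size $(R,g)$* is a family $P=S+W_nv$, with $n\le g$ and with $v(\lambda):X\to\mathbb C^{N_n}$ real and holomorphic near $D_R$, which has no spurious eigenvalue in $D_R$ and satisfies there

$$\mathcal D_P=\mathcal D_*,\qquad \|v\|\le e^g,\qquad \|P^{-1}\|\le e^g .$$

If $P=S+W_nv$ and $\beta:\mathcal N_\lambda\to\mathbb C^{N_n}$, then $(I+W_n\beta)P=S+W_n(v+\beta P)$ has the same form. Since $\Lambda\gamma_0:\mathcal N_\lambda\to X$ is an isomorphism for non-real $\lambda$,

$$\mathcal D_{(I+W_n\beta)P}=\det(I+\beta W_n)\,\mathcal D_P. \tag{4.3}$$

For an $N_n\times N_n$ matrix $F$, put $T_F=I+W_n(F-I)L_n$. Then $T_FT_{F'}=T_{FF'}$, and the determinant in (4.3) belonging to $T_F$ is $\det F$. The operator $T_F$ does not change if $n$ is increased and $F$ is replaced by $F\oplus I$.

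**Lemma 4.1.** *For every $R\ge1$ there is a local solution of size $(R,g_*(R))$, for some finite $g_*(R)$. If the exterior of $\Omega$ is locally star-shaped, one can take $g_*(R)=C\omega(R)$.*

**Proof.** *Step 1: representation of solutions.* Fix a large $t\ge c_0s$. Let $G=B_{t+2}\setminus\overline\Omega$, and let $G_0$ be a small ball in $B_{t+2}\setminus\overline{B_{t+1}}$. Let $\pi$ be the spectral projection of $A_G$ for $[0,4R]$. The set $G$ is connected, and the range of $\pi$ is a finite-dimensional space of analytic functions. So $\mathcal G=\pi1_{G_0}\pi$ is invertible on that range. Put $g=\omega(R)+\log^+\|\mathcal G^{-1}\|$. In the locally star-shaped case, (4.1) gives $g\le C\omega(R)$.

Let $|\lambda|\le2R$ and $w\in\mathcal N_\lambda$. Let $z_0$ be harmonic in $G$, equal to $\gamma_0w$ on $\Gamma$ and to $0$ on $\partial B_{t+2}$. Set

$$z=z_0+\lambda(A_G-\lambda)^{-1}\big(z_0-1_{G_0}\mathcal G^{-1}\pi z_0\big).$$

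The last bracket is annihilated by $\pi$, and the resolvent is taken on $\ker\pi$. Thus $w\mapsto z\in H^1(G)$ is holomorphic and bounded by $e^{Cg}$, and $(\Delta+\lambda)z=0$ in $G\setminus\overline{G_0}$.

Take a real $\chi\in C_0^\infty(B_{t+1})$ equal to $1$ on $B_t$. Let $\hat w$ equal $w$ in $\Omega$ and $\chi z$ outside. Then $\hat w\in H^1(\mathbb R^d)$ has compact support, and $(-\Delta-\lambda)\hat w=\gamma_0'\sigma+q$, where $\sigma\in X$ and $q\in L^2$ vanishes in $B_t$. Applying $E(\lambda)$ gives

$$w=SZ_0w+Yw\quad\text{in }\Omega,\qquad Z_0w=\sigma,\quad Yw=E(\lambda)q. \tag{4.4}$$

The operators $Z_0$ and $Y:\mathcal N_\lambda\to H^1(B_t)$ are real, holomorphic and bounded by $e^{Cg}$. The function $Yw$ solves the Helmholtz equation in $B_t$.

*Step 2: removal of the spurious eigenvalues.* By (2.3) there is $n$ with $g\le n\le Cg$ such that $\|(I-WL)Y\|\le1/2$ on $\mathcal N_\lambda$. Here $W=W_n$ and $L=L_n$, and we put $N=N_n$. Consider

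$$S'=(I-WL)S:X\to\mathcal N_\lambda\cap\ker L,$$

which has index $N$. By (4.4), $S'Z_0=I-(I-WL)Y$ on $\mathcal N_\lambda\cap\ker L$. A Neumann series gives a real holomorphic right inverse $Z$ of $S'$, bounded by $e^{Cg}$. Thus $J=I-ZS'$ is a projection onto $\ker S'$, of rank $N$ and norm at most $e^{Cg}$.

We factor $J$ as in Tolokonnikov's lemma (see [18]). Work in the Hardy space $H^2(X)$ of the disc $|\lambda|<2R$. The subspace $\mathcal M=JH^2(X)$ is closed and shift invariant. By the Beurling–Lax–Halmos theorem, $\mathcal M=\Theta H^2(\mathcal E)$, where $\mathcal E=\mathcal M\ominus\lambda\mathcal M$ and multiplication $M_\Theta$ by $\Theta$ is isometric. The operator $M_\Theta^*M_J$ commutes with the shift, because its product with $M_\Theta$ is $M_J$. It is therefore multiplication by a holomorphic function $v_0$, and

$$\Theta v_0=J,\qquad v_0\Theta=I,\qquad \|\Theta\|\le1,\qquad \|v_0\|\le e^{Cg}.$$

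In particular $\dim\mathcal E=N$. The space $\mathcal E$ is invariant under the conjugation $h(\lambda)\mapsto\overline{h(\bar\lambda)}$. Identifying it with $\mathbb C^N$ through a real orthonormal basis makes $\Theta$ and $v_0$ real.

Put $P=S'+Wv_0=S+W(v_0-LS)$. Since $S'\Theta=0$ and $v_0Z=v_0JZ=0$, the operator $Z(I-WL)+\Theta L$ is a right inverse of $P$. As $P$ has index zero, it is bijective, and $\|P^{-1}\|\le e^{Cg}$.

*Step 3: normalization of the determinant.* By Lemma 2.2, $\mathcal D_P/\mathcal D_*$ has no zeros or poles for $|\lambda|<2R$. It therefore equals $\pm e^h$ with $h$ real and holomorphic. By Lemma 2.2 and (4.2), the mean of $(\operatorname{Re}h)^+$ on $|\lambda|=3R/2$ is at most $Cg^d$, and $h(0)\ge-Cg^d$. So the mean of $|\operatorname{Re}h|$ is at most $Cg^d$, and Schwarz's formula gives $|h|\le Cg^d$ on $D_R$.

Since $N\ge cg^{d-1}$, the matrix $F=e^{-h/N}\operatorname{diag}(\pm1,1,\dots,1)$ and its inverse are bounded by $e^{Cg}$ on $D_R$. By (4.3), $T_FP$ is a local solution of size $(R,Cg)$. $\square$

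### 4.2. Passage to the whole plane

**Lemma 4.2.** *There is $C_1\ge1$, depending only on $\Omega$ and $U$, with the following property. Let $P$ be a local solution of size $(R,g)$, let $\rho\ge e$, and put $b=g+g_*(\rho R)$. Then there is a local solution $P'$ of size $(\rho R,\,C_1b\log\rho)$ with*

$$\|P'-P\|_{X\to H^1(U)}\le e^{-2b}\quad\text{on }D_{R/32}.$$

**Proof.** Let $P^\sharp$ be the local solution on $D_{\rho R}$ given by Lemma 4.1. After padding with zeros, write $P=S+Wv$ and $P^\sharp=S+Wv^\sharp$, where $W=W_n$, $L=L_n$ and $n=\lfloor b\rfloor$. Since $b\ge\sqrt{\rho R}$, the operators $W$, $L$, $S$ and $\Pi$ are bounded by $e^{Cb}$ on $D_{\rho R}$.

On $D_R$ put $\beta=(v-v^\sharp)(P^\sharp)^{-1}\Pi$ and $F=I+\beta W$. Then

$$P=(I+W\beta)P^\sharp=\big(I+W\beta(I-WL)\big)\,T_F\,P^\sharp. \tag{4.5}$$

Both local solutions have determinant $\mathcal D_*$, so $\det F=1$ by (4.3). Also $F^{-1}=LP^\sharp P^{-1}W$. Hence $\beta$ and $F^{\pm1}$ are bounded by $e^{Cb}$.

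Apply Theorem 3.1 to $F(Rz)$, with the parameter $g$ there equal to $C'b$ for a large constant $C'$, and denote the result, as a function of $\lambda$, by $\widetilde F$. Choose $n'\le Cb$ with $N_{n'}\ge2N_n$, and enlarge $\widetilde F$ to size $N_{n'}$ by an identity block. Let $\widetilde\beta$ be the Taylor polynomial of $\beta$ of degree $\lceil C'b\rceil$. Define, on $D_{\rho R}$,

$$P'=\big(I+W\widetilde\beta(I-WL)\big)\,T_{\widetilde F}\,P^\sharp .$$

The first factor is the identity plus a finite-rank operator of square zero, because $(I-WL)W=0$. So the first two factors are invertible and have determinant $1$. They and their inverses are bounded by $\rho^{Cb}$ on $D_{\rho R}$. Furthermore $P'=S+W_{n'}v'$ with $v'=L_{n'}(P'-S)$. Thus $P'$ is a local solution of the stated size.

On $D_{R/32}$, comparison with (4.5) gives $\|P'-P\|_{X\to H^1(\Omega)}\le e^{(C-C')b}$, with $C$ independent of $C'$. Since $P'-P=W_{n'}L_{n'}(P'-P)$, (2.2) gives the same form of bound in $H^1(U)$. It remains to fix $C'$ large enough. $\square$

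Fix $\rho\ge e$ with $C_1\sqrt{2/\rho}\,\log\rho\le1/2$. The construction is as follows.

**Algorithm 1.** Construction of the sequence.

*Step 1.* Take a local solution $P^{(0)}$ of size $(1,g_0)$, where $g_0=g_*(1)$.

*Step 2.* Given $P^{(m)}$ of size $(\rho^m,g_m)$, use Lemma 4.2 to obtain $P^{(m+1)}$ of size $(\rho^{m+1},g_{m+1})$, where

$$g_{m+1}=C_1\big(g_m+g_*(\rho^{m+1})\big)\log\rho. \tag{4.6}$$

*Step 3.* Let $K_j$ be the Taylor coefficients of $\lim_mP^{(m)}-S$.

**Theorem 4.1.** *Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a bounded Lipschitz domain, and let $U\supset\overline\Omega$ be an open ball.*

(i) *There is a real admissible sequence on $U$ with no spurious eigenvalue in $\mathbb C$ if and only if $\mathbb R^d\setminus\overline\Omega$ is connected.*

(ii) *If $\mathbb R^d\setminus\overline\Omega$ is connected and locally star-shaped, the sequence can be chosen so that*

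$$\|P(\lambda)\|_{X\to H^1(U)}+\|P(\lambda)^{-1}\|_{\mathcal N_\lambda\to X}\le e^{C\omega(|\lambda|)}\qquad(\lambda\in\mathbb C). \tag{4.7}$$

**Proof.** Suppose that the exterior is connected. Enlarging $U$, we may assume $U=B_s$. Since $g_0\ge1$ and $g_{m+1}\ge g_m+1$, on $D_{\rho^m/32}$ we have

$$\sum_{j\ge m}\|P^{(j+1)}-P^{(j)}\|_{X\to H^1(U)}\le\sum_{j\ge m}e^{-2g_j}\le\tfrac12e^{-g_m}.$$

So $P=\lim P^{(m)}$ is real and entire, and the range of $P-S$ consists of Helmholtz solutions in $U$. By a Neumann series, $P$ is bijective on $D_{\rho^m/32}$, with $\|P^{-1}\|\le2e^{g_m}$ and $\|P\|\le e^{Cg_m}$. This proves existence.

Under the assumptions of (ii), put $x_m=g_m/\omega(\rho^m)$. Since $\omega(\rho R)\ge\sqrt{\rho/2}\,\omega(R)$ for $R\ge1$, (4.6) and Lemma 4.1 give $x_{m+1}\le x_m/2+C$. Hence $x_m$ is bounded. Taking the least $m$ with $|\lambda|\le\rho^m/32$ yields (4.7).

Conversely, let $G\subset U$ be a bounded component of the exterior, and let $(\lambda,\psi)$ be an eigenpair of $A_G$. Extend $\psi$ by zero, so that $(-\Delta-\lambda)\psi=\gamma_0'\tau$ with $\tau\in X$. For any admissible sequence, $P(\lambda)\sigma$ solves the Helmholtz equation in $G$. By Green's formula, $\tau$ annihilates its trace. Choose $x_1\in G$ with $\psi(x_1)\ne0$. The function $w=\sum\lambda^j\Phi_j(\cdot-x_1)$ belongs to $\mathcal N_\lambda$, and $\langle\tau,\gamma_0w\rangle=\psi(x_1)\ne0$. So $w$ is not in the range of $P(\lambda)$, and $\lambda$ is spurious. This is the effect of holes found in [4]. $\square$

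## 5. Lower estimates

We now show that (4.7) has the right order. In even dimensions the reason is Lindelöf's phenomenon: at integer order, zeros of positive density on a single ray force an additional logarithm in the growth (see [14,20]).

**Theorem 5.1.** *Let $\Omega\subset\mathbb R^d$, $d\ge2$, be any bounded Lipschitz domain, and let $U\supset\overline\Omega$ be any bounded Lipschitz open set. Suppose that an admissible sequence on $U$, real or complex, has only finitely many spurious eigenvalues. Then there is $c>0$ such that*

$$M(r):=\max_{|\lambda|\le r}\log\|P(\lambda)\|_{X\to L^2(U)}\ge c\,\omega(r)$$

*for all large $r$.*

**Proof.** Choose $\sigma$ such that the entire function $\lambda\mapsto(P(\lambda)\sigma)(0)$ is not identically zero. The mean of $P(\lambda)\sigma$ over a ball $B_\epsilon\subset\Omega$ is this function times a nonzero constant multiple of $J_{d/2}(k\epsilon)/(k\epsilon)^{d/2}$. It thus has at least $c\sqrt r$ zeros in $D_r$ for large $r$. Jensen's formula gives $M(r)\ge c\sqrt r$, which settles odd $d$.

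Let $d=2p$. Write $\mathcal D_P=a_0\lambda^m\mathcal D$ with $\mathcal D(0)=1$. By Lemma 2.2, the order of $\mathcal D$ is $m_U-m_O$ except at finitely many points. For large $r$ that lemma applies with $g=CM(r)$. Since $\mathcal D$ has $O(r^p)$ poles in $D_r$, (2.4) and Jensen's formula give

$$\int_0^{2\pi}\big|\log|\mathcal D(re^{i\theta})|\big|\,d\theta\le CM(r)^d. \tag{5.1}$$

Let $\alpha$ be the $p$th Taylor coefficient of $\log\mathcal D$ at $0$. The Poisson–Jensen formula gives (see [20])

$$\frac1\pi\int_0^{2\pi}\log|\mathcal D(re^{i\theta})|\,e^{-ip\theta}\,d\theta=\alpha r^p+\frac1p\sum_{0<|a|\le r}\operatorname{ord}_a\mathcal D\,\Big[\Big(\frac ra\Big)^p-\Big(\frac{\bar a}r\Big)^p\Big]. \tag{5.2}$$

By Weyl's law for $U$ and $O$,

$$\sum_{a\le r}\big(m_U(a)-m_O(a)\big)=\big(c_d|\Omega|+o(1)\big)r^p,\qquad c_d=(2\pi)^{-d}|B_1| .$$

By partial summation, the right side of (5.2) is $(c_d|\Omega|+o(1))\,r^p\log r$. Comparison with (5.1) gives $M(r)^d\ge c\,r^{d/2}\log r$. $\square$

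To express this in terms of the coefficients, put $\varepsilon_j=j^{-2}$ for odd $d$ and $\varepsilon_j=j^{-2}(\log j)^{2/d}$ for even $d$.

**Corollary 5.1.** *With norms taken from $X$ to $L^2(U)$, the sequence of Theorem 4.1(ii) satisfies $\|P_j\|^{1/j}\le C\varepsilon_j$ for $j\ge2$. Every sequence as in Theorem 5.1 satisfies*

$$\limsup_{j\to\infty}\|P_j\|^{1/j}/\varepsilon_j>0 .$$

*In particular, for even $d$, every admissible sequence with $\|P_j\|\le C^{j+1}/(2j)!$ has infinitely many spurious eigenvalues in $\mathbb C$.*

**Proof.** The first bound is Cauchy's estimate on $|\lambda|=1/\varepsilon_j$, where $\omega\le Cj$.

For large $r$, the terms of $\sum_{j\ge2}(r\varepsilon_j)^j$ with $j\ge C\omega(r)$ are at most $2^{-j}$. The others are at most $(C\omega(r)/j)^{2j}\le e^{C\omega(r)}$. So the sum is at most $e^{C\omega(r)}$. If $\|P_j\|^{1/j}=o(\varepsilon_j)$, it follows that $M(r)\le C\omega(\delta r)+C_\delta$ for every $\delta>0$. Then $M(r)=o(\omega(r))$, contrary to Theorem 5.1. $\square$

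## 6. Application to the optimal control problem

Consider the problem $\Delta z+\lambda z=q$, $z\in H_0^1(\Omega)$, with $q\in L^2(\Omega)$ extended by zero. By Green's formula, $\tau=\partial z/\partial n$ satisfies

$$\langle\tau,V(\lambda)\sigma\rangle=\int_\Omega q\,P(\lambda)\sigma\,dx\qquad\text{for all }\sigma\in X, \tag{6.1}$$

and $z=S(\lambda)\tau-E(\lambda)q$. This is the boundary variational equation of [15], with the new kernel in place of (1.2).

**Theorem 6.1.** *Let $\Omega$ be a bounded Lipschitz domain with connected exterior, and take the sequence of Theorem 4.1.*

(i) *For every $\lambda\in\mathbb C\setminus\Sigma$, equation (6.1) has a unique solution. If finite-dimensional spaces $X_h$ become dense in $X$ as $h\to0$, then for $h\le h_0(\lambda)$ the Galerkin solution $\tau_h$ exists, and $z_h=S(\lambda)\tau_h-E(\lambda)q$ satisfies*

$$\|z-z_h\|_{H^1(\Omega)}\le C(\lambda)\inf_{\sigma\in X_h}\|\tau-\sigma\|_X .$$

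(ii) *For all real $k$, all $\gamma>0$ and all real $f,y_z\in L^2(\Omega)$, the solution of (1.1) is $y=\operatorname{Re}z$, $u=\gamma^{-1/2}\operatorname{Im}z$, where $z$ is obtained from (6.1) with*

$$\lambda=k^2+i\gamma^{-1/2},\qquad q=f+i\gamma^{-1/2}y_z .$$

(iii) *Suppose that the exterior is also locally star-shaped, and choose the sequence to satisfy (4.7). Then the truncated operator $\sum_{j\le n}\lambda^j\gamma_0P_j$ is invertible whenever $n\ge C\omega(|\lambda|)$ and $\operatorname{dist}(\lambda,\Sigma)\ge2^{-n}$.*

**Proof.** For $\lambda\notin\Sigma$, the operator $V(\lambda)$ is invertible and is coercive up to a compact operator. The same holds for its transpose. Galerkin's method for such operators is quasi-optimal for small $h$ (see [21, Section 4.2]). This proves (i).

For (ii) we use the familiar complex form of the optimality system (see [2]). The number $\lambda$ is not real, so (i) applies. The real and imaginary parts of $\Delta z+\lambda z=q$ are the state equation and $(\Delta+k^2)(\gamma u)=y_z-y$. For a feasible variation we have $(\Delta+k^2)\delta y=\delta u$, and Green's formula gives $(y-y_z,\delta y)+\gamma(u,\delta u)=0$. By strict convexity, $(y,u)$ is the unique minimizer.

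For (iii), (4.7) and the resolvent bound for $A_\Omega$ give

$$\|V(\lambda)^{-1}\|\le e^{C\omega(|\lambda|)}\big(1+1/\operatorname{dist}(\lambda,\Sigma)\big).$$

By Cauchy's estimate on the circle of radius $8|\lambda|$, the truncation error is at most $e^{C\omega(|\lambda|)}8^{-n}$. Under the stated conditions the product of these two bounds is less than $1$. $\square$

## 7. Conclusions

Spurious eigenvalues are not inherent in the use of real higher-order fundamental solutions. The results can be summarized as follows.

(1) On every bounded Lipschitz domain with connected exterior, one real sequence, independent of $k$, gives a boundary equation equivalent to the Dirichlet problem for all complex $k$. The same sequence solves (1.1) for every real wave number and every positive cost weight.

(2) If the exterior is also locally star-shaped, the least possible growth of such a kernel for large $|k|$ is $\exp(C|k|)$ in odd dimensions and $\exp(C|k|(\log|k|)^{1/d})$ in even dimensions, up to the value of $C$.

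The kernels are obtained by an infinite iteration, and we make no claim about the cost of computing them. It remains open whether the same rates can be reached by kernels that also solve the Helmholtz equation in the source variable, and whether (4.7) can be achieved without local star-shapedness.
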